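\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[onehalfspacing]{setspace}
\usepackage{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE When Standard Auctions Drive Out All-Pay Auctions:\\[4pt]
Competing for Budget-Constrained Buyers}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the competitive search model of Selcuk (2024), buyers value a good at one, a share $\sigma$ of them have budget $b<1$, and sellers choose between standard and all-pay auctions. We study the case $\sigma>b$. All sellers use the all-pay format, in every equilibrium and at every buyer--seller ratio, if and only if $\sigma$ does not exceed an explicit threshold. Up to that threshold the equilibrium outcome is unique and has a closed form. Above it, when buyers are sufficiently scarce, the two formats coexist until $\sigma$ reaches a second explicit threshold, beyond which only standard auctions are used. This refutes the claim that a standard-auction equilibrium cannot exist when the all-pay format is available.
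\end{abstract}

\section{Introduction}

When buyers share a valuation but differ in their budgets, an all-pay auction raises more from a given clientele than a first-price or second-price (``standard'') auction. \citet{S24a} carries this ranking into a competitive market. He constructs an all-pay equilibrium when the share $\sigma$ of constrained buyers is below their budget $b$, and states that there is never an equilibrium in which all sellers use standard auctions. This note asks whether, for $\sigma>b$, competition can select the format that raises less.

It can. A competing seller cares about the \emph{difference} between the rents of rich and poor buyers, and the all-pay format can lower both rents while widening that difference. Two thresholds govern the outcome:
\begin{equation}
\sigma_1(b)=\frac{b\,(4+b^2-b^3)}{2+2b+b^2-b^3},\qquad
\sigma_2(b)=\frac{4b}{2+2b-b^2+b^3}. \label{thresholds}
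\end{equation}
They satisfy $b<\sigma_1<2b/(1+b)<\sigma_2<1$. At $b=1/2$ they are $0.66$ and about $0.696$.

We have two main results. First, if $b<\sigma\le\sigma_1$, then at every buyer--seller ratio there is a unique equilibrium outcome, and all sellers use the all-pay format. Second, $\sigma_1$ is sharp. When the ratio is small enough, both formats are used if $\sigma_1<\sigma<\sigma_2$, and standard auctions take the whole market if $\sigma>\sigma_2$. We also find the limiting boundaries at any fixed ratio as $b\to1$, and show that for fixed $b$ no equilibrium uses standard auctions once the ratio is large.

\section{Model}

\emph{Environment.} We use the model of \citet{S24a}. There is a continuum of risk-neutral sellers, each holding one good that he values at zero, and there are $\lambda>0$ risk-neutral buyers per seller. Every buyer values the good at one. A share $\sigma$ are low types, with budget $b$, and the others are high types, with budget one. Types are private. Throughout,
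\[
0<b<\sigma<1,\qquad \beta:=1-b .
\]
Each seller announces a \emph{posting} $(m,r)$, where $m\in\{s,ap\}$ is the standard or all-pay format and $r\in[0,b]$ is a reserve price. Each buyer then visits one seller. A lone visitor buys at $r$. Two or more visitors learn their number and bid under format $m$. Allowing reserves above $b$, which keep low types away, adds only dominated postings (footnote~\ref{fn}).

\emph{Demand.} Visiting strategies are symmetric and anonymous, so arrivals are Poisson \citep{BSW}. We describe demand at a store by the total arrival rate $x$ and the share $\theta$ of low types. Low types arrive at rate $y=\theta x$ and high types at rate $h=x-y$.

\section{Auctions}

Consider a buyer with $k\ge1$ rivals, each of whom is a low type with probability $\theta$. Write $a_+=\max\{a,0\}$.

\begin{remark}
In symmetric bidding equilibria, a high type earns $\beta\theta^k$ in a standard auction and a low type earns $\beta\theta^k/(k+1)$. In an all-pay auction they earn $(\theta^k-b)_+$ and $(\theta^k/(k+1)-b)_+$, respectively.
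\end{remark}

The standard payoffs are due to \citet{S17}, and the all-pay payoffs are Proposition~2 of \citet{S24a}. Both types earn weakly less under the all-pay rule, so the seller earns weakly more; \citet{CG} obtain such a ranking with continuous budgets. In either format, expected revenue from two or more bidders is at least $b$.

Let $c_{k,m}$ be the low type's payoff. Let $d_{k,m}$ be the \emph{premium}, the high type's payoff minus the low type's:
\[
d_{k,s}=\frac{\beta k\theta^k}{k+1},\qquad
d_{k,ap}=\min\Big\{(\theta^k-b)_+,\ \frac{k\theta^k}{k+1}\Big\}.
\]
In both formats $c_k$, $d_k$ and $d_k-c_k$ are nonnegative and nondecreasing in $\theta$.

\begin{lemma}\label{L:premium}
For $\theta>0$, we have $d_{k,ap}<d_{k,s}$ if and only if $\theta^k<(k+1)b/(1+kb)$. If $0<\theta<\bar\theta:=2b/(1+b)$, then $d_{1,ap}=(\theta-b)_+<\beta\theta/2$, and all other $d_{k,ap}$ and all $c_{k,ap}$ vanish.
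\end{lemma}

\textbf{Proof of Lemma \ref{L:premium}.} The second entry in the minimum exceeds $d_{k,s}$. So $d_{k,ap}<d_{k,s}$ is equivalent to $\theta^k-b<\beta k\theta^k/(k+1)$, which rearranges to the stated condition. The rest follows from $\bar\theta<2b$ and $\bar\theta^2<b$. $\blacksquare$

\medskip
The ranking of premiums thus reverses when low types are common. Against a single rival who is surely a low type, a high type earns $\beta$ in either format. The all-pay rule then takes its extra revenue from low types alone.

\section{Competitive Search}

Define
\[
R_m(x,\theta)=\sum_{k\ge1}\frac{x^k}{k!}c_{k,m},\qquad
D_m(x,\theta)=\sum_{k\ge1}\frac{x^k}{k!}d_{k,m}.
\]
The expected utilities from a visit are $U_l=e^{-x}(1-r+R_m)$ and $U_h=U_l+e^{-x}D_m$. Since $1-r>c_1\ge c_2\ge\cdots$, $U_l$ is strictly decreasing in $x$. It is nondecreasing in $\theta$, and
\begin{equation}
\beta e^{-x}\le U_l\le (1-e^{-x})/x . \label{Ubounds}
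\end{equation}
For standard auctions, $R_s=\beta(B(y)-1)$ and $D_s=\beta A(y)$, where
\[
B(y)=\frac{e^y-1}{y},\qquad A(y)=e^y-B(y)=\sum_{k\ge1}\frac{k}{k+1}\,\frac{y^k}{k!}.
\]
We also put $C=A-A^2/A'$. Comparing coefficients gives
\begin{equation}
yB(y)=e^y-1\le 2A(y). \label{AB}
\end{equation}

We use the market utility approach \citep[see][]{GK}. Given market utilities $\Omega_l,\Omega_h$, a demand is \emph{consistent} with a posting if $U_i\le\Omega_i$ for both types, with equality for each type that arrives at a positive rate. A \emph{store} is a posting together with a consistent demand.

An \emph{equilibrium} consists of market utilities, a consistent demand for every posting, and a distribution of sellers over the profit-maximizing postings under which $x$ has mean $\lambda$ and $y$ has mean $\sigma\lambda$. We call the profit-maximizing stores \emph{optimal}. Sellers need not all choose the same posting, and when several demands are consistent with a posting, any of them may be selected. The \emph{outcome} is the pair of market utilities and the distribution of stores.

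Put $\Delta=\Omega_h-\Omega_l$ and $\alpha=-\ln\Omega_l$. In equilibrium some nonempty store has $\theta>b$, and some store has $h>0$. Hence $0<\Omega_l<\Omega_h<1$. Profits are positive, so optimal stores are nonempty. When $\Delta>0$ no store attracts only high types, because $U_l=U_h$ at $\theta=0$. A demand with $x>0$ is therefore consistent exactly when
\begin{align}
&e^x\Omega_l=1-r+R_m(x,\theta), \label{low}\\
&D_m(x,\theta)\le e^x\Delta,\quad\text{with equality if }\theta<1. \label{gap}
\end{align}
The function $D_m$ vanishes at $\theta=0$ and is strictly increasing in $\theta$ where it is positive. So (\ref{gap}) has a unique solution $\theta_m(x)$, which is continuous in $x$, and $\theta_{ap}(x)>b$. Write $y_m(x)=x\theta_m(x)$.

The good is sold whenever someone arrives. As in Lemma~3 of \citet{S24a}, profit is total surplus less the buyers' payoffs:
\begin{equation}
\Pi=V(x)-\Delta h=1-e^{-x}-x\Omega_h+\Delta y,\qquad V(x):=1-e^{-x}-x\Omega_l . \label{profit}
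\end{equation}
The function $V$ is concave and peaks at $\alpha$. Let $W_m(x)$ be the value of (\ref{profit}) at $y=y_m(x)$. The reserve appears in neither (\ref{gap}) nor (\ref{profit}). At a given total demand, the better format is the one that attracts more low types, and this depends only on the premiums.\footnote{\label{fn}A posting with $r>b$ that attracts only high types, at rate $h>0$, has $(1-r)e^{-h}=\Omega_h$ and earns $1-e^{-h}-h\Omega_h$. The posting $(s,b)$ has $U_h=\beta e^{-h'}$, so its demand satisfies $\beta e^{-h'}=\Omega_h$ and $h'>h$. It earns $1-e^{-h'}-h'\Omega_h+be^{-h'}(1-e^{-y'})$. This is strictly more, because $e^{-h'}>\Omega_h$.}

\begin{lemma}\label{L:exist}
(i) If $0<\Omega_l<\Omega_h$, every posting has a consistent demand. It is unique if $\Delta<\Omega_l$ or $b\ge1/2$.

(ii) An equilibrium exists if $b\ge1/2$ or $\lambda\le b/16$.
\end{lemma}

\begin{lemma}\label{L:standard}
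Let $0<\Omega_l<\Omega_h<1$ and $J=[-\ln\Omega_h,\alpha]$.

(i) $W_s$ has a unique maximizer. It lies in $J$ and satisfies
\begin{equation}
1-e^x\Omega_l\le\beta C(y_s(x)),\quad\text{with equality if }\theta_s(x)<1. \label{focs}
\end{equation}
Any $x$ with $\theta_s(x)<1$ at which equality holds is this maximizer.

(ii) $W_{ap}$ is strictly increasing to the left of $J$.

(iii) Suppose $2\Delta\le b\Omega_h$. For each format and each $x\in J$, some posting has $(x,\theta_m(x))$ as its only consistent demand. If these market utilities belong to an equilibrium in which all sellers use standard auctions, then every seller has demand $(\lambda,\sigma)$ and reserve
\begin{equation}
r_s=\beta\,[\,B(\sigma\lambda)-1+C(\sigma\lambda)\,]. \label{rs}
\end{equation}
\end{lemma}

Proofs not given in the text are in the Appendix. Competition among standard auctions is studied in \citet{S17}; we record Lemma~\ref{L:standard} in the form needed here. It already settles the basic question.

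\begin{remark}\label{R:example}
Let $b=0.6$, $\lambda=1.1$ and $\sigma=10/11$. There is an equilibrium in which every seller runs a standard auction and every all-pay posting earns strictly less.
\end{remark}

\textbf{Proof of Remark \ref{R:example}.} Here $\sigma\lambda=1$, $A(1)=1$ and $C(1)=(e-2)/(e-1)$. Let every seller post the reserve $r_s\approx0.4545<b$ and receive demand $(\lambda,\sigma)$. Then
\[
\Omega_l=e^{-1.1}(1-0.4\,C(1))\approx0.27721,\qquad \Delta=0.4\,e^{-1.1}\approx0.13315,\qquad \Pi>0.348 .
\]
By Lemma~\ref{L:standard}(i), no standard posting earns more.

Since $b\ge1/2$, we have $d_{k,ap}\ge\theta^k-b\ge\beta-k(1-\theta)$. Hence $e^{-x}D_{ap}\ge\beta(1-e^{-x})-h$, and (\ref{gap}) gives $h\ge\beta(1-e^{-x})-\Delta$ at any all-pay store. With $K=1-\beta\Delta$, the profit of such a store is at most
\[
\max_x\{K(1-e^{-x})-x\Omega_l\}+\Delta^2=K-\Omega_l-\Omega_l\ln(K/\Omega_l)+\Delta^2<0.347 .\quad\blacksquare
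\]

This contradicts Proposition~5 of \citet{S24a}, whose conclusion is also stated in the abstract of \citet{S24b}. Neither bound above involves the deviator's reserve, so the example does not depend on the restriction $r\le b$.

The argument given there holds total demand at $\lambda$ and seeks a lower reserve and a share $\hat\theta>\sigma$ that restore both types' utilities. But $\hat\theta$ is fixed by (\ref{gap}) alone. In the example $e^{-\lambda}D_{ap}(\lambda,\sigma)>0.166>\Delta$, so $\hat\theta<\sigma$.

Selcuk's idea of deviating to attract more low types does work at stores with $\theta<\bar\theta$. Lemma~\ref{L:exist} does not always make the deviator's demand unique, so we need a bound that holds for every consistent demand.

\begin{lemma}\label{L:guarantee}
Consider any equilibrium.

(i) If $x_0>0$ and $\beta\le e^{x_0}\Omega_l\le1$, the all-pay posting with reserve $1-e^{x_0}\Omega_l$ earns at least
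\[
V(x_0)-\Delta x_0\big(1-\min\{\theta_{ap}(x_0),2b\}\big)
\]
under every consistent demand. Under a demand with $\theta>2b$, it earns at least $V(x_0)-\Delta x_0(1-2b)$.

(ii) Every optimal standard store has $\theta\ge\bar\theta$.
\end{lemma}

\begin{proposition}\label{P:allpay}
Let $b<\sigma\le\sigma_1(b)$ and $\lambda>0$, and put $t=\lambda(\sigma-b)$. An equilibrium exists and its outcome is unique. Every seller uses the all-pay format, has demand $(\lambda,\sigma)$, and sets
\begin{equation}
r=\min\{b,\ t(\beta-t)_+\}. \label{rap}
\end{equation}
The market utilities are $\Omega_l=e^{-\lambda}(1-r)$ and $\Omega_h=e^{-\lambda}(1-r+t)$.
\end{proposition}

In the equilibrium that \citet[Proposition~6]{S24a} finds for $\sigma<b$, the reserve is zero and budgets do not affect payoffs. Here high types earn strictly more than low types, and the reserve can be positive. When $r=t(\beta-t)$, profit exceeds its no-budget value $1-(1+\lambda)e^{-\lambda}$ by $(1-\lambda)t^2e^{-\lambda}$. In that case sellers gain from their customers' constraints exactly when $\lambda<1$.

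\begin{proposition}\label{P:thin}
Fix $b$ and $\sigma>\sigma_1(b)$. An equilibrium exists for all sufficiently small $\lambda$.

(i) If $\sigma>\sigma_2(b)$, then for all sufficiently small $\lambda$ the outcome is unique. Every seller runs a standard auction with reserve (\ref{rs}), and every all-pay posting earns strictly less.

(ii) If $\sigma\le\sigma_2(b)$, then along any sequence of equilibria with $\lambda\to0$, the fraction of buyers who visit standard stores tends to $(\sigma-\sigma_1)/(\sigma_2-\sigma_1)$. The share of low types tends to $\sigma_1$ at optimal all-pay stores and to $\sigma_2$ at optimal standard stores. In particular, if $\sigma<\sigma_2$ and $\lambda$ is small enough, every equilibrium uses both formats.
\end{proposition}

Together, Propositions~\ref{P:allpay} and~\ref{P:thin} show that for $\sigma>b$ the all-pay format prevails at every $\lambda$ if and only if $\sigma\le\sigma_1(b)$.

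In the coexistence region, the proof shows that standard stores have shorter queues than all-pay stores. Since $1-e^{-x}$ is strictly concave, fewer goods are sold than under equal queues. \citet{S17} finds a related coexistence of standard auctions and fixed prices.

Standard auctions are not confined to thin markets. Given $\lambda$, let $\varphi_1\in(0,1)$ be the unique solution of the first equation below, and define $\varphi_2$ by the second:
\[
\sum_{k\ge1}\frac{\lambda^k}{k!}(1-k\varphi_1)_+=A(\lambda),\qquad
\varphi_2=\varphi_1-\frac{C(\lambda)^2}{2\lambda A(\lambda)} .
\]

\begin{proposition}\label{P:mild}
Fix $\lambda>0$ and $\varphi\in(0,1)$, and let $\sigma=1-\varphi\beta$. For $b$ sufficiently close to one, an equilibrium exists, and every equilibrium uses

(i) only the all-pay format if $\varphi>\varphi_1$;

(ii) both formats if $\varphi_2<\varphi<\varphi_1$;

(iii) only standard auctions, with reserve (\ref{rs}), if $\varphi<\varphi_2$.
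\end{proposition}

Thus at every $\lambda$ there are parameters for which some sellers must use standard auctions. Case (iii) requires $\varphi_2>0$. At $\lambda=1$, for instance, $\varphi_1=4/15$ and $\varphi_2\approx0.179$. If instead we fix $b$ and let the market thicken, standard auctions disappear.

\begin{proposition}\label{P:thick}
For each $b$ there is $\Lambda(b)$ such that, if $\sigma>b$ and $\lambda>\Lambda(b)$, no equilibrium uses standard auctions.
\end{proposition}

\section{Conclusion}

A revenue ranking at fixed demand does not determine which auction survives competition. A seller must give each type its market utility, so he prefers the format that fills his store with the cheaper type. The all-pay format prevails at every buyer--seller ratio when $b<\sigma\le\sigma_1(b)$. In sufficiently thin markets it loses part of the market above $\sigma_1(b)$ and all of it above $\sigma_2(b)$.

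For $\sigma>\sigma_1(b)$ we have located the boundaries between the regimes only in the limits $\lambda\to0$ and $b\to1$. Existence in that range also remains open when $b<1/2$ and $\lambda>b/16$.

\begin{thebibliography}{9}
\bibitem[Burdett et al.(2001)]{BSW} Burdett, K., Shi, S., and Wright, R. (2001). Pricing and matching with frictions. \emph{Journal of Political Economy}, 109(5).

\bibitem[Che and Gale(1996)]{CG} Che, Y.-K. and Gale, I. (1996). Expected revenue of all-pay auctions and first-price sealed-bid auctions with budget constraints. \emph{Economics Letters}, 50(3).

\bibitem[Galenianos and Kircher(2012)]{GK} Galenianos, M. and Kircher, P. (2012). On the game-theoretic foundations of competitive search equilibrium. \emph{International Economic Review}, 53.

\bibitem[Selcuk(2017)]{S17} Selcuk, C. (2017). Auctions vs.\ fixed pricing: Competing for budget constrained buyers. \emph{Games and Economic Behavior}, 103:262--285.

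\bibitem[Selcuk(2024a)]{S24a} Selcuk, C. (2024a). Competition for budget-constrained buyers: Exploring all-pay auctions. arXiv:2404.08762.

\bibitem[Selcuk(2024b)]{S24b} Selcuk, C. (2024b). All-pay vs.\ standard auctions when competing for budget-constrained buyers. \emph{Economics Letters}, 242:111886.
\end{thebibliography}

\pagebreak

\section{Appendix}

\textbf{Proof of Lemma \ref{L:exist}.} (i) If $1-r\le\Omega_l$, the empty demand is the only consistent one. Otherwise it is inconsistent. In that case $U_l(x,\theta_m(x))$ is continuous, tends to $1-r$ as $x\to0$, and tends to zero as $x\to\infty$, so it equals $\Omega_l$ somewhere.

Suppose two consistent demands have $x_1<x_2$. They give the same $U_l$, so $\theta_1<\theta_2$, and (\ref{gap}) binds at the first. Since $D-R$ is nondecreasing in both arguments,
\[
\Omega_l(e^{x_2}-e^{x_1})=R_2-R_1\le D_2-D_1\le\Delta(e^{x_2}-e^{x_1}).
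\]
This is impossible if $\Delta<\Omega_l$.

If $b\ge1/2$, then $R_{ap}=0$ and (\ref{low}) determines $x$ at an all-pay store. At a standard store, $D_s/(1-r+R_s)$ is the mean of the distribution with weights proportional to $1-r$ at $k=0$ and $\beta y^k/(k+1)!$ at $k\ge1$. It is therefore strictly increasing in $y$. It equals $\Delta/\Omega_l$ at $y_1$ and is at most $\Delta/\Omega_l$ at $y_2>y_1$, a contradiction.

(ii) By (\ref{low}), a zero reserve draws $x\ge\alpha$. The maximal profit $\Pi^*$ therefore satisfies
\begin{equation}
\Pi^*\ge b\,[1-(1+\alpha)e^{-\alpha}]. \label{floor}
\end{equation}
We choose a rectangle $(\Omega_l,\Delta)\in[\omega,1]\times[\varepsilon,\bar\Delta]$ with three properties: demands are unique throughout; optimal stores have $x>\lambda$ when $\Omega_l=\omega$; and all stores have $h=0$ when $\Delta=\bar\Delta$.

\begin{itemize}
\item If $b\ge1/2$, take $0<\omega<\beta e^{-\lambda}$ and $\bar\Delta=1$. The properties follow from part (i), (\ref{Ubounds}) and $e^{-x}D_m<1$.
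\item If $\lambda\le b/16$, take $\omega=2/3$ and $\bar\Delta=0.65$. Then $\Delta<\Omega_l$. By (\ref{Ubounds}), $x<1$, so $e^{-x}D_m\le1-e^{-1}<\bar\Delta$. At $\Omega_l=2/3$, optimal stores have $x\ge\Pi^*>b/16$ by (\ref{floor}).
\end{itemize}

On the rectangle $x\le1/\omega$. The unique demand $(h,y)$ has a closed graph in $(r,\Omega_l,\Delta)$, so it is continuous. Let $M(\Omega_l,\Delta)$ be the set of means $(\bar x,\bar h)$ generated by distributions over optimal stores. It is nonempty and convex, and it has a closed graph.

We use the usual price adjustment map. Send $(\Omega_l,\Delta)$ to the projection onto the rectangle of
\[
\big(\Omega_l+\bar x-\lambda,\ \ \Delta+\bar h-(1-\sigma)\lambda\big),
\]
and send $(\bar x,\bar h)\in[0,1/\omega]^2$ to $M(\Omega_l,\Delta)$. Kakutani's theorem gives a fixed point.

At the fixed point $\Omega_l\ne\omega$ by construction. Also $\Omega_l\ne1$, since all stores would then be empty. Hence $\bar x=\lambda$. Similarly $\Delta\ne\bar\Delta$. In both formats $d_1\ge\beta(\theta-b)/2$, so $\Delta=\varepsilon$ would imply $y\le bx+2\varepsilon e^{1/\omega}/\beta$. For small $\varepsilon$ this gives $\bar h>(1-\sigma)\lambda$, which is incompatible with a fixed point at $\Delta=\varepsilon$. So $\Delta$ is interior and $\bar h=(1-\sigma)\lambda$. $\blacksquare$

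\bigskip
\noindent\textbf{Proof of Lemma \ref{L:standard}.} (i) The series for $A$ gives $0<A<A'<A''$ for $y>0$. Hence $0<C<A$ and
\[
C'=A'-2A+A^2A''/(A')^2>(A'-A)^2/A'>0 .
\]
The function $e^{-x}A(x)=1-(1-e^{-x})/x$ is increasing, so $\theta_s=1$ on an initial interval, possibly the whole half-line. On that interval $e^xW_s'=1-e^x\Omega_l$. Beyond it $\beta A(y_s)=e^x\Delta$, so $y_s'=A/A'$ and
\[
e^xW_s'=1-e^x\Omega_l-\beta C(y_s).
\]
Thus $e^xW_s'$ is strictly decreasing, with a downward jump at the junction. It lies between $1-e^x\Omega_h$ and $1-e^x\Omega_l$. These facts give all the claims.

(ii) For fixed $y$,
\[
D_{ap}=\sum_{k\ge1}\frac1{k!}\min\Big\{(y^k-bx^k)_+,\frac{ky^k}{k+1}\Big\}
\]
is nonincreasing in $x$. So $y_{ap}$ is nondecreasing, while $1-e^{-x}-x\Omega_h$ is strictly increasing to the left of $J$.

(iii) The hypothesis implies $\Delta<\Omega_l$, so demands are unique. For $x\in J$, set $r=1+R_m(x,\theta_m(x))-e^x\Omega_l\ge0$. Since $R_m\le D_m\le e^x\Delta$,
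\[
r\le1-e^x(\Omega_l-\Delta)\le2\Delta/\Omega_h\le b .
\]
In particular the maximizer of $W_s$ is attainable, so all optimal standard stores have the same demand. If no other stores are used, that demand is $(\lambda,\sigma)$, and (\ref{low}) and (\ref{focs}) give (\ref{rs}). $\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{L:guarantee}.} (i) The posting has $1-r>\Omega_l$, so its demand $(x,\theta)$ is nonempty. If $\theta\le2b$, then $R_{ap}=0$, the demand is $(x_0,\theta_{ap}(x_0))$, and the bound holds with equality.

Suppose $\theta>2b$, and put
\[
\gamma=1-2b,\qquad \phi=(\theta-2b)/\gamma,\qquad z=x\phi,\qquad w=x-x_0>0 .
\]
Then $h=\gamma(x_0+w-z)$. By (\ref{low}), the numbers
\[
p_0=e^{-w},\qquad p_k=\frac{x^kc_k}{k!\,e^x\Omega_l}\quad(k\ge1)
\]
form a probability distribution. Let $\mu$ be its mean and let $a=1-p_0$, so that $0<a\le\mu$.

Convexity gives $\theta^k\le2b+\gamma\phi^k$, and hence $(k+1)c_k\le\gamma\phi^k\le(1-r)\phi^k$. Whenever $c_k>0$, we also have $(k+1)c_k\le\gamma\theta^k$ and $d_k=k\theta^k/(k+1)$, so $kc_k\le\gamma d_k$. These two observations and (\ref{gap}) give
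\begin{equation}
p_k\le \frac{p_0z^k}{(k+1)!},\qquad \mu\,\Omega_l\le\gamma\Delta . \label{pk}
\end{equation}

We claim that
\begin{equation}
\mu(z-w)\ge w-a. \label{key}
\end{equation}
Let $\nu=\mu+a$. By Jensen's inequality and (\ref{pk}),
\[
(\nu/z)^\mu\le\sum_{k\ge0}p_k(\nu/z)^k\le e^{-w}B(\nu).
\]
Since $z/\nu\ge1+\ln(z/\nu)$, it follows that $\mu z\ge\nu(\mu+w-\ln B(\nu))$. So (\ref{key}) holds if
\[
\nu(\ln B(\nu)-\mu)\le a-(1-a)w .
\]
The right side equals $a+(1-a)\ln(1-a)\ge a^2/2$. If $\nu>3$, the left side is negative, because $\ln B(\nu)<\nu-\ln\nu<\nu-1<\mu$. If $\nu\le3$, use
\[
B(\nu)=e^{\nu/2}\,\frac{\sinh(\nu/2)}{\nu/2}\le e^{\nu/2+\nu^2/24}.
\]
The left side is then at most $(a^2-\mu^2)/2+\nu^3/24$, and $\nu^3/24\le\nu^2/8\le\mu^2/2$. This proves (\ref{key}).

As $w\ge a$, (\ref{key}) implies $z\ge w$. Using $e^{-x_0}\ge\Omega_l$ and (\ref{pk}),
\[
\Pi-[V(x_0)-\gamma x_0\Delta]=ae^{-x_0}-w\Omega_l+\gamma\Delta(z-w)\ge\Omega_l[a-w+\mu(z-w)]\ge0 .
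\]
This is the second bound in (i), and it implies the first.

(ii) Take a nonempty standard store with $\theta<\bar\theta$. By (\ref{low}), $\beta\le e^x\Omega_l\le B(y)$. Let $x_0=\min\{x,\alpha\}$. Then $x_0$ meets the conditions of (i), $V(x_0)\ge V(x)$, and $e^{-x_0}\le e^{-x}B(y)$. By Lemma~\ref{L:premium} and (\ref{AB}),
\[
e^{-x_0}D_{ap}(x_0,\theta)<e^{-x}B(y)\,\beta y/2\le e^{-x}\beta A(y)=\Delta .
\]
Hence $\min\{\theta_{ap}(x_0),2b\}>\theta$, and the posting in (i) earns strictly more than the standard store. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P:allpay}.} We identify one optimal store and then compare it with every other store.

\medskip
1. \emph{The reference store.} In any equilibrium some optimal store has $\theta\le\sigma\le\sigma_1<\bar\theta$. By Lemma~\ref{L:guarantee}(ii) it is an all-pay store. Let $(x,\theta)$ be its demand and $r$ its reserve. Within this proof put $t=x(\theta-b)>0$ and $\kappa=\theta/(\theta-b)$. By Lemma~\ref{L:premium},
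\[
e^x\Omega_l=1-r,\qquad e^x\Delta=t,\qquad y=\kappa t .
\]
The condition $\theta\le\sigma_1$ is equivalent to the first inequality below, which implies the second:
\begin{equation}
\kappa\ge\frac2\beta+\frac{b^2}2,\qquad bx=(\kappa-1)t>\frac{(1+b)t}{\beta}. \label{kappa}
\end{equation}
Mark a rival store by primes and let $w=x'-x$. By (\ref{profit}),
\begin{equation}
e^x(\Pi'-\Pi)=1-e^{-w}-(1-r+t)w+ty'-\kappa t^2 . \label{compare}
\end{equation}
At $y'=bx'+te^w$, the right side becomes
\[
f(w)=1-e^{-w}-(1-r+\beta t)w+t^2(e^w-1),\qquad f'(0)=r-t(\beta-t).
\]
For small $w$ we have $y_{ap}(x+w)=b(x+w)+te^w$ and $\theta_{ap}(x+w)<2b$. By Lemma~\ref{L:guarantee}(i), optimality requires $f(w)\le0$ for all small $w$ with $\beta\le(1-r)e^w\le1$. So $f'(0)\le0$ if $r>0$, and $f'(0)\ge0$ if $r<b$. This gives (\ref{rap}).

The comparisons in Steps 2--4 use only (\ref{rap}), (\ref{kappa}) and the consistency of the two stores. Empty rivals earn zero, which is less than $\Pi$, so we consider nonempty ones. By (\ref{low}), each satisfies
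\begin{equation}
(1-r)e^w\ge\beta. \label{wlow}
\end{equation}

2. \emph{Standard rivals earn strictly less.} Put $v=t/\beta$ and $q=2v/(1+2v)$. By (\ref{gap}) and (\ref{AB}),
\begin{align*}
y'\le\ln(1+2ve^w)&=\ln(1+2v)+w+\ln\big(1-(1-q)(1-e^{-w})\big)\\
&\le 2v-vq+w-(1-q)(1-e^{-w}).
\end{align*}
Here we used $\ln(1+u)\le u-u^2/(2+2u)$ for $u\ge0$. Substituting into (\ref{compare}) and using (\ref{kappa}),
\[
e^x(\Pi'-\Pi)\le a_1(1-e^{-w})-(1-r)w-t^2\Big(\frac q\beta+\frac{b^2}2\Big),
\qquad a_1:=1-t(1-q)=1-\frac{\beta q}2 .
\]
Let $a_2=1-t(\beta-t)_+\ge3/4$. Either $1-r=a_2$, or else $r=b$ and $1-r>a_2$. In the second case $w\ge0$ by (\ref{wlow}). So in both cases the bound remains valid with $a_2$ in place of $1-r$. Next,
\[
\max_w\{a_1(1-e^{-w})-a_2w\}=\int_{a_2}^{a_1}\frac{u-a_2}{u}\,du\le\frac{(a_1-a_2)^2}{2\min\{a_1,a_2\}} .
\]
We have $a_2-a_1=t\eta$, where $\eta=1-q-\beta(1-v)_+$. It is therefore enough to show that
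\[
\frac{\eta^2}{\min\{a_1,a_2\}}<b^2+\frac{2q}\beta .
\]
\begin{itemize}
\item If $\eta<0$, then $|\eta|\le q$ and the minimum is $a_2$. The left side is at most $4q^2/3<2q$.
\item If $\eta\ge0$ and $v\le1/2$, then $v\le q$, so $\eta\le b(1-q)$. The minimum is $a_1\ge1-q$, and the left side is at most $b^2$.
\item If $\eta\ge0$ and $v>1/2$, then $q>1/2$ and $\eta\le1-q$. The left side is at most $1-q<2q$.
\end{itemize}

3. \emph{Other all-pay stores with $\theta'\le2b$ earn strictly less.} For such a rival $(1-r)e^w=1-r'\le1$, and $w=0$ gives the reference store itself. The first term of $D_{ap}$ in (\ref{gap}) gives $y'\le bx'+te^w$, so (\ref{compare}) is at most $f(w)$. We have $f(0)=0$ and
\[
f'(w)=f'(0)+(e^w-1)(t^2-e^{-w}).
\]
Suppose $t<\beta$. On the feasible interval $e^{-w}\ge1-r>t^2$, so the last term has the sign of $-w$. Moreover $f'(0)=0$ unless $r=b$, in which case $f'(0)\le0$ and $w\ge0$.

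Suppose $t\ge\beta$. Then $r=0$, $w\le0$ and $f'(0)\ge0$. If $t\le1$, the display gives $f'(w)>0$ for $w<0$. If $t>1$, then $f'(w)=e^{-w}+t^2e^w-1-\beta t\ge2t-1-\beta t>0$.

In every case $f(w)<0$ for feasible $w\ne0$.

\medskip
4. \emph{If $\Delta\le\Omega_l$, all-pay rivals with $\theta'>2b$ earn strictly less.} Now $b<1/2$ and $d_1=\theta'/2=c_1+b$. Thus $y'\le2te^w$ and $D_{ap}-R_{ap}\ge bx'$. By (\ref{low}), (\ref{gap}) and (\ref{kappa}),
\[
bx'\le\frac{\Delta}{\Omega_l}(1-r'+R_{ap})-R_{ap}\le\frac\Delta{\Omega_l}\le\frac t\beta<bx .
\]
So $w<0$, and (\ref{wlow}) gives $r<b$ and $e^w>1/2$. From $r<b$ and (\ref{rap}) we get $t-r\le bt+t^2$. On $[-\ln2,0]$ we have $2(e^w-1)\le w$ and $1-e^{-w}-w\le-w^2/2$. Hence (\ref{compare}) is at most
\[
-\frac{w^2}2-btw+(2-\kappa)t^2\le\Big(\frac{b^2}2+2-\kappa\Big)t^2<0 .
\]

5. \emph{The case $\Delta>\Omega_l$ and $b<1/2$.} Here $t>1-r\ge\beta$, so $r=0$ and $t>1$. For an all-pay posting $r'$, put $w_0=\ln(1-r')\in[-b/\beta,0]$ and $x_0=x+w_0$. By (\ref{kappa}),
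\[
bx_0>t+\frac{2bt}{\beta}-\frac{b^2}{\beta}>te^{w_0}=e^{x_0}\Delta .
\]
Since $D_{ap}(x_0,2b)\ge bx_0$, it follows that $\theta_{ap}(x_0)<2b$. Every all-pay posting therefore has a consistent demand of the kind treated in Step~3.

If an equilibrium instead assigned this posting a demand with $\theta'>2b$, Lemma~\ref{L:guarantee}(i) would give
\[
e^x(\Pi'-\Pi)\ge1-e^{-w_0}-\big(1+(1-2b)t\big)w_0+(\kappa-2)t^2\ge-\frac b\beta+\frac{2b}\beta t^2>0 .
\]
This contradicts the optimality of the reference store, so no equilibrium makes such an assignment.

\medskip
6. \emph{Uniqueness and existence.} By Steps 2--5, the reference store is the only optimal store. Market clearing gives $(x,\theta)=(\lambda,\sigma)$, which proves uniqueness.

Conversely, take the reserve and market utilities in the statement. The demand $(\lambda,\sigma)$ is consistent with that posting, and (\ref{rap}) and (\ref{kappa}) hold. If $\Delta>\Omega_l$ and $b<1/2$, assign to each other all-pay posting the demand constructed in the first paragraph of Step~5. Assign any consistent demand in all remaining cases. By Steps 2--4, no deviation is profitable. $\blacksquare$

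\bigskip
\noindent\textbf{Proof of Proposition \ref{P:thin}.} Existence follows from Lemma~\ref{L:exist}. Take any sequence of equilibria with $\lambda\to0$. It suffices to show that every subsequence has a further subsequence along which the claims hold.

\medskip
1. \emph{The limit problem.} Equilibrium profit is at most the mean of $1-e^{-x}$, and hence at most $1-e^{-\lambda}$. So (\ref{floor}) gives $\alpha\to0$. Since $\Delta<1-\Omega_l\le\alpha$, Lemma~\ref{L:standard}(iii) eventually applies, and we may assume $\Delta/\alpha\to\delta\in[0,1]$. By (\ref{Ubounds}), all stores eventually have $X:=x/\alpha\le3$.

In this range $D_m=xd_{1,m}+O(\alpha^2)$ and $e^x\Delta=\Delta+O(\alpha^2)$. Recall that $xd_{1,s}=\beta y/2$, and that $xd_{1,ap}=\min\{y-bx,\,y/2\}$ because $\theta_{ap}>b$. Hence, uniformly in $X$, $y_m/\alpha$ converges to
\[
Y_s(X)=\min\{X,\bar Y\},\qquad Y_{ap}(X)=\min\big\{X,\max\{\delta+bX,2\delta\}\big\},
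\]
where $\bar Y=2\delta/\beta$. Likewise $W_m/\alpha^2$ converges uniformly to
\[
P_m(X)=(1-\delta)X-X^2/2+\delta Y_m(X).
\]
Both $Y_m$ and $X-Y_m$ are nondecreasing, so the maximizers of $P_m$ lie in $[1-\delta,1]$. This interval is the limit of $J/\alpha$, all of whose points are attainable. Therefore optimal stores approach, uniformly, the set of pairs $(m,X)$ that maximize $P_m(X)$ over both arguments.

\medskip
2. \emph{There are only two candidates.} If $\delta=0$, every maximizer has $X=1$ and $Y\le b$, contradicting $\sigma>b$. So $\delta>0$. The maximum is positive, so maximizers are bounded away from $X=0$. By market clearing, $\sigma$ lies in the convex hull of their ratios $Y/X$. In particular some maximizer has $Y<X$.

A standard maximizer with $Y<X$ has $Y=\bar Y$, and its first-order condition identifies it as
\[
S=(1-\delta,\ \bar Y).
\]
An all-pay maximizer with $Y<X$ must have $Y\ge Y_s(X)$, and so $Y\ge\bar Y>2\delta$. Near that point $Y_{ap}=\delta+bX$, and the first-order condition identifies it as
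\[
T=\big(1-\beta\delta,\ \delta+b(1-\beta\delta)\big).
\]
In the first case $\bar Y<1-\delta$. In the second case $\bar Y\le\delta+b$, which gives $\delta\le b\beta/(1+b)$ and
\[
\bar Y+\delta\le b(3-b)/(1+b)<1 .
\]
So $\bar Y<1-\delta$ in either case, and $S$ is the unique maximizer of the strictly concave function $P_s$. An all-pay point with $Y=X$ has $X\le\max\{\delta/\beta,2\delta\}<\bar Y$. Its value is $P_s(X)$, which is not maximal. Thus $S$ and $T$ are the only possible maximizers.

\medskip
3. \emph{Comparing the candidates.} Their values are
\[
v_S=(1-\delta)^2/2+2\delta^2/\beta,\qquad v_T=(1-\beta\delta)^2/2+\delta^2 .
\]
Since $1-\beta\delta>\delta/\beta$, we have $P_{ap}(1-\beta\delta)\ge v_T$. The maximum is therefore $\max\{v_S,v_T\}$. Subtracting,
\[
v_T-v_S=b\delta\Big(1-\frac{\delta}{\delta^*}\Big),\qquad \delta^*=\frac{2b\beta}{4-\beta-\beta^3}.
\]
The shares of low types at $T$ and $S$ are
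\[
b+\frac{\delta}{1-\beta\delta}\qquad\text{and}\qquad\frac{2\delta}{\beta(1-\delta)} .
\]
Both increase in $\delta$, and at $\delta^*$ they equal $\sigma_1$ and $\sigma_2$. This leaves three cases.
\begin{itemize}
\item If $\delta<\delta^*$, only $T$ is a maximizer, and $\sigma<\sigma_1$.
\item If $\delta=\delta^*$, then $\sigma_1\le\sigma\le\sigma_2$.
\item If $\delta>\delta^*$, only $S$ is a maximizer, and $\sigma>\sigma_2$.
\end{itemize}
When $\sigma>\sigma_2$ we are in the last case. All-pay postings are eventually strictly suboptimal, and Lemma~\ref{L:standard}(iii) gives (i). When $\sigma_1<\sigma\le\sigma_2$ we are in the middle case. Since $\sigma$ is the buyer-weighted average of $\theta$ across stores, (ii) follows. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P:mild}.} Existence follows from Lemma~\ref{L:exist}. Take a sequence of equilibria with $b\to1$, and pass to a subsequence on which the set of formats in use is constant.

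\medskip
1. \emph{Queues.} By (\ref{floor}) and $\Pi^*\le1-e^{-\lambda}$, $\alpha$ is bounded. Some optimal store has $h>0$, and $d_k\le\beta$, so $\Delta\le\beta(1-e^{-x})$ at that store. Thus Lemma~\ref{L:standard}(iii) eventually applies. All-pay stores have $x\le\alpha$, because $R_{ap}=0$. By Lemma~\ref{L:standard}, all optimal stores have $x\in J$. Hence $J$ contains $\lambda$, and its length is $O(\beta)$. We may assume $\Delta/\beta\to\delta\in[0,1-e^{-\lambda}]$.

Define the scaled loss $L_m=[V(\alpha)-\max_JW_m]/\beta^2$. On $J$,
\[
V(\alpha)-W_m(x)=e^{-\lambda}(\alpha-x)^2/2+\Delta x(1-\theta_m(x))+O(\beta^3).
\]
Market clearing says that $\varphi$ is the buyer-weighted average of $(1-\theta)/\beta$.

\medskip
2. \emph{All-pay stores.} If $\theta=1-u\beta$, then $d_{k,ap}/\beta\le1$ and $d_{k,ap}/\beta\to(1-ku)_+$ uniformly in $u\in[0,1]$. The function
\[
\Phi(u)=e^{-\lambda}\sum_{k\ge1}\frac{\lambda^k}{k!}(1-ku)_+
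\]
decreases continuously and strictly from $1-e^{-\lambda}$ to zero on $[0,1]$. By (\ref{gap}), $(1-\theta_{ap})/\beta\to\Phi^{-1}(\delta)$ uniformly on $J$. So $L_{ap}\to\delta\lambda\Phi^{-1}(\delta)$.

\medskip
3. \emph{Standard stores.} Uniformly on $J$, $y_s\to\min\{\lambda,A^{-1}(e^\lambda\delta)\}$. Let $\delta_0=e^{-\lambda}A(\lambda)=\Phi(\varphi_1)$.

If $\delta=0$, then $(1-\theta)/\beta\ge1-o(1)$ at all optimal stores, contradicting $\varphi<1$. If $\delta>\delta_0$, a standard store eventually earns $V(\alpha)$, so no optimal store has $h>0$; this is also impossible. If $0<\delta<\delta_0$, then $1-\theta_s$ is bounded away from zero on $J$ and $L_s\to\infty$. In that case only the all-pay format is used, and $\varphi=\Phi^{-1}(\delta)>\varphi_1$.

There remains $\delta=\delta_0$. At the maximizer of $W_s$ we may assume $(1-\theta_s)/\beta\to\psi\in[0,\infty]$. By (\ref{focs}), $0\le\alpha-x\le\beta C(\lambda)+o(\beta)$, with equality on the right if $\psi>0$. Therefore
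\[
\limsup\,(L_s-L_{ap})\le \frac{e^{-\lambda}C(\lambda)^2}{2}+\delta_0\lambda(\psi-\varphi_1)=\delta_0\lambda(\psi-\varphi_2),
\]
and $L_s-L_{ap}$ tends to this value if $\psi>0$. So if the all-pay format is used, $\psi\ge\varphi_2$. If the standard format is used, $\psi\le\max\{\varphi_2,0\}<\varphi_1$.

\medskip
4. \emph{Market clearing.} If only the all-pay format is used, then $\varphi\ge\varphi_1$. If only the standard format is used, then $\varphi=\psi>0$, so $\varphi\le\varphi_2$. If both are used, then $\varphi_2\le\psi\le\varphi\le\varphi_1$. Each of the hypotheses (i)--(iii) excludes two of these three possibilities. The reserve in (iii) follows from Lemma~\ref{L:standard}(iii). $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{P:thick}.} Fix $b$. Suppose that along a sequence of equilibria with $\lambda\to\infty$, and any shares $\sigma>b$, some standard store $(x,\theta)$ is optimal. Some store has total demand at least $\lambda$, so (\ref{Ubounds}) gives $\Omega_l\le1/\lambda$ and $\alpha\to\infty$.

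By Lemma~\ref{L:guarantee}(ii) and (\ref{low}), $e^{x-\alpha}\ge\beta B(\bar\theta x)$. Hence $x\to\infty$, and eventually $x-\alpha\ge\bar\theta x/2\ge\bar\theta\alpha/2$.

Let $(x',\theta')$ be the demand at the all-pay posting with zero reserve. Since $c_{k,ap}=0$ for $k\ge1/b$, (\ref{low}) gives
\[
1\le e^{x'-\alpha}\le(1+x')^{\lceil1/b\rceil}.
\]
So $x'-\alpha=O(\ln\alpha)$ and $x-x'\to\infty$. Also $e^{-x'}\le\Omega_l$, which gives $V(x')-V(x)\ge\Omega_l(x-x'-1)$.

At the standard store, $\Omega_h\ge U_h\ge\beta e^{-h}$. If $h'>h$, high types visit the all-pay store. They earn no more there than under a standard auction with the same reserve and demand, so $\Omega_h\le\beta e^{-h'}+b\Omega_l$. It follows that
\[
\Delta(h'-h)\le\Delta\ln\frac{\Omega_h}{\Omega_h-b\Omega_l}\le\frac{\Delta\, b\,\Omega_l}{\Omega_h-b\Omega_l}\le\Omega_l .
\]
The final bound is trivial if $h'\le h$. Thus $\Pi'-\Pi\ge\Omega_l(x-x'-2)$, which is eventually positive. This contradicts the optimality of the standard store. $\blacksquare$

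\end{document}
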